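\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Optimal tie-breaking rules without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how ties should be resolved in a two-player contest whose equilibrium may be in mixed strategies. Our main setting is a ratio-form contest with linear costs in which ties are always possible, closer efforts make them weakly more likely, and winning probabilities are S-shaped under both deterministic tie-breaking rules. Giving every tie to the weaker player, which Goel and Goyal showed to be optimal under concavity, maximizes expected effort if and only if the ratio of values $V_1/V_2\ge1$ reaches a threshold. Below the threshold, every optimal rule is a lottery. A lottery raises effort by a factor of at most $1+(V_2/V_1)^2$, and for every pair of values some contest attains this bound. We also characterize the contests in which effort is nonincreasing in the stronger player's share of ties for all values. For difference-form contests, we extend the comparison of pure-strategy equilibria from quadratic costs to smooth strictly convex costs with zero marginal cost at zero, with no curvature bound on the success function.
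\end{abstract}

\section{Introduction}

Many contests must produce a winner even when neither side has clearly won. A knockout match can end level, and a committee can fail to separate two candidates. The rule that settles such cases affects how hard the contestants work. Goel and Goyal \cite{gg} show that, in two-player ratio-form and difference-form contests, both efforts fall as the stronger player's share of ties rises. A designer who values effort should therefore give all ties to the weaker player.

Their theorem assumes that payoffs are concave in own effort under every rule, and they note that quasiconcavity would also do. This excludes contests in which the outcome responds sharply to effort. In such contests players may randomize or stay out, and the tie-breaking rule affects who does so. We allow all mixed strategies and let the probability of winning be S-shaped, that is, first convex and then concave in own effort. This covers the contests of Vesperoni and Yildizparlak \cite{vy} and Jia \cite{jia} at every level of discriminatory power. As in \cite{gg}, ties are more likely when efforts are closer.

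Our main contribution concerns S-shaped ratio-form contests with linear costs. We show that giving all ties to the weaker player is optimal exactly when the ratio of values reaches a threshold. Below it, this rule makes the \emph{stronger} player stay out with positive probability, and every optimal rule is a lottery. The gain from a lottery is at most a factor $1+(V_2/V_1)^2$, which is sharp. We also show that the monotonicity found in \cite{gg} holds for all values if and only if a player who scales up her effort from an even contest raises her chance of an outright win at most proportionally. If winning probabilities are differentiable and S-shaped under all lotteries too, effort is single-peaked in the rule and we identify the peak.

Our second contribution concerns difference-form contests and is limited to pure strategies. Any two rules that admit pure-strategy equilibria are ranked as in \cite{gg}. This needs no bound on curvature, and the cost may be any differentiable strictly convex function with zero slope at zero.

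The paper belongs to the literature on contests with draws (Blavatskyy \cite{bla}, Jia \cite{jia}, Vesperoni and Yildizparlak \cite{vy}, Gelder et al.\ \cite{gkr}). After \cite{gg}, the closest design result is that of Szech \cite{szech}. In an all-pay auction, she finds that the best combination of a bid cap and a tie-breaking rule favors the weaker bidder only slightly. Our interior optimum has a similar flavor, but it arises in noisy contests without caps. Fan et al.\ \cite{fkl} design tie margins and head starts in multi-battle contests, for parameters that guarantee pure-strategy equilibrium.

We also draw on the literature on mixed equilibria. The reduction to a zero-sum game is standard (Moulin and Vial \cite{mv}, Ewerhart \cite{ew2}). The device of changing one player's value and probability of participation in proportion comes from Alcalde and Dahm \cite{ad}; see also Wang \cite{wang}. Ewerhart \cite{ew1} shows that in sufficiently decisive contests both players use arbitrarily small bids and obtain all-pay auction payoffs. For a class of unbiased ratio-form contests, Kuang and Lu \cite{kl} prove existence and uniqueness of expected efforts, and construct equilibria in which one player mixes along a supporting line. We adapt these tools to biased contests. What is new here is the comparison across tie-breaking rules, which does not require solving for the equilibrium under each rule.

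Section 2 sets up the model. Sections 3 and 4 treat ratio-form and difference-form contests. Section 5 discusses random tie-breaking rules, and Section 6 concludes. Proofs are in the appendix.

\section{Model}

Two risk-neutral players value a prize at $V_1\ge V_2>0$, and we write $\beta=V_1/V_2$. They simultaneously choose efforts $x_1,x_2\ge0$ at costs $c(x_1),c(x_2)$. Player $i$ wins outright with probability $p_i(x_1,x_2)$, and a tie occurs with probability $p_0=1-p_1-p_2$. Under the \emph{tie-breaking rule} $q\in[0,1]$, announced in advance, a tie goes to player 1 with probability $q$. Payoffs are
\[
\Pi_1=V_1(p_1+qp_0)-c(x_1),\qquad \Pi_2=V_2\big(p_2+(1-q)p_0\big)-c(x_2).
\]
An \emph{equilibrium} is a Nash equilibrium in possibly mixed strategies, which we represent by independent random efforts $X_1,X_2$. The designer chooses $q$ to maximize expected total effort $R(q)=\E[X_1+X_2]$.

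\section{Ratio-form contest success functions}

Let $c(x)=x$ and $\theta=x_1/x_2\in[0,\infty]$, with $0/0=1$. In a \emph{ratio-form contest}, $p_1=p(\theta)$ and $p_2=p(1/\theta)$, where $p:[0,\infty]\to[0,1]$ is continuous and nondecreasing, $p(0)=0$ and $p(\infty)=1$. The probability of a tie is $p_0(\theta)=1-p(\theta)-p(1/\theta)=p_0(1/\theta)$. Player 1 receives the prize with probability
\[
z_q(\theta)=p(\theta)+qp_0(\theta)=(1-q)z_0(\theta)+qz_1(\theta),
\]
and player 2 with probability $1-z_q(\theta)=z_{1-q}(1/\theta)$.

Call a function \emph{S-shaped} if it is convex on $[0,a]$ and concave on $[a,\infty)$ for some $a\ge0$. Concave functions are included.

\begin{assumption}\label{a:s}
The functions $z_0$ and $z_1$ are S-shaped.
\end{assumption}

\begin{assumption}\label{a:t}
The function $p_0$ is positive and nonincreasing on $[1,\infty)$.
\end{assumption}

The first assumption replaces the strict concavity required in \cite{gg}. The second says that closer contests are more likely to be tied. Neither is needed for our first result, which shows that $R$ is well defined. It parallels results of Baik \cite{baik} for pure strategies and of Kuang and Lu \cite{kl} for mixed strategies.

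\begin{theorem}\label{t:eq}
A ratio-form contest has an equilibrium under every rule $q$. There are numbers $w(q)$ and $\lambda(q)>0$ such that, in every equilibrium, player 1 receives the prize with probability $w(q)$ and
\[
\E X_1=V_1\lambda(q),\qquad \E X_2=V_2\lambda(q).
\]
If there is a pure-strategy equilibrium, then $\lambda(q)=\beta z_q'(\beta)$.
\end{theorem}

Thus $R(q)=(V_1+V_2)\lambda(q)$, and every comparison of total effort below applies to each player's expected effort as well.

If $z_q$ is S-shaped, let $\theta_q=0$ when $z_q$ is concave, and otherwise let $\theta_q$ be the smallest maximizer of $z_q(\theta)/\theta$. We define a threshold $\beta^*$, which depends only on $p$.
\begin{itemize}
\item If $\theta_0\theta_1\le1$, let $\beta^*=\theta_0$.
\item If $\theta_0\theta_1>1$, let $\beta^*$ be the ratio of values, possibly below one, at which $w(0)=1/2$. Lemma \ref{l:class} shows that there is exactly one such ratio.
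\end{itemize}
Our main result is the following.

\begin{theorem}\label{t:main}
In a ratio-form contest, let Assumptions \ref{a:s} and \ref{a:t} hold.
\begin{itemize}
\item[(a)] The rule $q=0$ is optimal if and only if $\beta\ge\beta^*$. If $\beta<\beta^*$, optimal rules exist and all of them lie in $(0,1)$.
\item[(b)] $R$ is nonincreasing on $[0,1]$ for all $V_1\ge V_2$ if and only if
\begin{equation}\label{e:cond}
p(\theta)\le\theta\,p(1)\quad\text{for all }\theta\ge1.
\end{equation}
\item[(c)] For every rule $q$,
\[
R(q)\le\left(1+\beta^{-2}\right)R(0).
\]
For each $\beta\ge1$, some contest satisfying both assumptions attains this bound at $q=1/(1+\beta^2)$.
\end{itemize}
\end{theorem}

When $z_0$ and $z_1$ are concave, $\beta^*=0$ and \eqref{e:cond} holds. Every rule then has a pure-strategy equilibrium (Lemma \ref{l:pure}), and we recover Theorem 2 of \cite{gg}.

To see why there is a threshold, note that a player who earns zero spends her entire expected prize. If $\beta<\beta^*$, that player is the stronger one under $q=0$, and giving her a few ties raises effort. If $\beta\ge\beta^*$, then under $q=0$ either the weaker player earns zero or there is a pure-strategy equilibrium. In the first case, raising $q$ reduces what the weaker player can afford to spend. The second case is harder, because $z_q$ need not be S-shaped for $0<q<1$ and we do not know its equilibrium. We let the stronger player keep her old effort under the new rule and show that her rival has a best reply no larger than before. This is enough to bound the new equilibrium effort.

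The bound in (c) is attained by $p(\theta)=\max\{0,1-\kappa/\theta\}$ with $\kappa=(\beta+1/\beta)/2$. In particular, a lottery can double effort when the players are symmetric.

If the S-shape holds under every rule, we can describe $R$ on all of $[0,1]$.

\begin{theorem}\label{t:peak}
In a ratio-form contest, let Assumption \ref{a:t} hold, let $p$ be differentiable on $(0,\infty)$, and let $z_q$ be S-shaped for every $q$. Let $q^*$ be the smallest rule under which either a pure-strategy equilibrium exists or $w(q)\ge1/2$.
\begin{itemize}
\item[(a)] We have $q^*\le1/2$. Moreover, $R$ is strictly increasing on $[0,q^*]$ and nonincreasing on $[q^*,1]$.
\item[(b)] If
\[
\hat q=\frac{\beta p'(\beta)-p(\beta)}{p_0(\beta)-\beta p_0'(\beta)}
\]
satisfies $\hat q\ge0$ and $p(\beta)+\hat q\,p_0(\beta)<1/2$, then $q^*=\hat q$.
\end{itemize}
\end{theorem}

We now apply these results to two extensions of the Tullock contest. The first is due to Vesperoni and Yildizparlak \cite{vy}, and \cite{gg} treats it for $rk\le1$.

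\begin{lemma}\label{l:vy}
Let $p_i=x_i^{rk}/(x_1^r+x_2^r)^k$ with $r>0$ and $k>1$. Then Assumptions \ref{a:s} and \ref{a:t} hold, and $R$ is nonincreasing for all $V_1\ge V_2$ if and only if $rk\le2$. When $r\le1/\ln2$, the rule $q=0$ is optimal if and only if $\beta^r\ge rk-1$.
\end{lemma}

The second is due to Jia \cite{jia}, and \cite{gg} treats it for $r\le1$.

\begin{lemma}\label{l:jia}
Let $p_i=x_i^r/(x_i^r+kx_j^r)$ with $r>0$ and $k>1$. Then Assumptions \ref{a:s} and \ref{a:t} hold, and $R$ is nonincreasing for all $V_1\ge V_2$ if and only if $r\le1+1/k$. The rule $q=0$ is optimal if and only if
\[
\beta^r\ge k\min\{r-1,1\}.
\]
When $k\le2+\sqrt3$, Theorem \ref{t:peak} applies for every $r$.
\end{lemma}

For example, take $r=k=2$ and $\beta=1.1$ in Lemma \ref{l:jia}. Then $q^*\approx0.24$, with $\lambda(q^*)\approx0.456$ and $\lambda(0)\approx0.389$. Giving the stronger player about a quarter of the ties raises effort by about 17 percent.

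\section{Difference-form contest success functions}

Now let $\theta=x_1-x_2$. In a \emph{difference-form contest}, $p_1=p(\theta)$ and $p_2=p(-\theta)$, where $p:\mathbb R\to[0,1]$ is differentiable with $p'>0$. We write $p_0(\theta)=1-p(\theta)-p(-\theta)$ and $z_q=p+qp_0$.

\begin{assumption}\label{a:d}
The function $p_0$ is nonincreasing on $[0,\infty)$. The cost $c$ is differentiable and strictly convex, with $c'(0)=0$.
\end{assumption}

Theorem 4 of \cite{gg} requires $c(x)=x^2/2$ and $|z_q''|\le1/V_1$. The comparison of pure-strategy equilibria needs neither restriction.

\begin{theorem}\label{t:diff}
In a difference-form contest, let Assumption \ref{a:d} hold. Suppose $(x_1,x_2)$ and $(\tilde x_1,\tilde x_2)$ are pure-strategy equilibria under rules $q<\tilde q$, respectively. Then $\tilde x_i\le x_i$ for $i=1,2$. Both inequalities are strict if $p_0'(x_1-x_2)<0$, and both are equalities if $V_1=V_2$.
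\end{theorem}

The proof lets one player deviate in each equilibrium so as to reproduce the effort gap of the other. It therefore does not need pure-strategy equilibria under the rules between $q$ and $\tilde q$.

The same proof ranks pure-strategy equilibria of ratio-form contests with differentiable $p$, Assumption \ref{a:t}, and any differentiable, strictly increasing, convex cost. Efforts are positive in such equilibria, so we can take their logarithms as strategies, and $s\mapsto c(e^s)$ is strictly convex.

\section{Discussion}

A designer who must treat the players equally can toss a fair coin after a tie, which is the rule $q=1/2$. She can also toss it publicly before the contest, which yields expected effort $(R(0)+R(1))/2$. In concave ratio-form contests the two procedures yield the same effort \cite[Corollary 1]{gg}. Without concavity, the timing can matter by a factor of two.

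\begin{corollary}
In a ratio-form contest satisfying Assumptions \ref{a:s} and \ref{a:t}, tossing the coin beforehand yields at least $\frac12\max_qR(q)$. If $V_1=V_2$ and $p(\theta)=\max\{0,1-1/\theta\}$, it yields exactly half the effort of tossing it afterwards.
\end{corollary}

For $\beta\ge\beta^*$, the bound follows from Theorem \ref{t:main}(a). For $\beta<\beta^*$, the proof of that part gives $R(1)=\beta^{-2}R(0)$, so the bound follows from part (c). The example is the case $\beta=1$ of part (c), in which $R(1)=R(0)$.

\section{Conclusion}

In the S-shaped ratio-form contests studied here, the weaker player should receive every tie exactly when the ratio of values reaches $\beta^*$. Otherwise a lottery does better, by a factor of at most $1+(V_2/V_1)^2$.

Some questions remain open. When \eqref{e:cond} fails but $\beta\ge\beta^*$, we have shown that $q=0$ is optimal, but we have proved monotonicity on all of $[0,1]$ only under the stronger hypotheses of Theorem \ref{t:peak}. Our description of the optimal lottery also uses those hypotheses. We have not treated mixed equilibria of difference-form contests, or contests with more than two players.

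\appendix
\section{Proofs for Section 3 (Ratio-form contest success functions)}

We rescale efforts and values so that $V_1=1$ and $V_2=1/\beta$, and we denote the two efforts by $x$ and $y$. Through Lemma \ref{l:class}, we allow any $\beta>0$. We write $w(q,\beta)$ and $\lambda(q,\beta)$ when $\beta$ varies. Let
\[
K_{q,\beta}(x,y)=z_q(x/y)-x+\beta y,
\]
extended to independent random efforts by taking expectations. We drop subscripts that are fixed.

Since $\Pi_1=K-\beta y$ and $\beta\Pi_2=1-x-K$, equilibria are exactly the saddle points of $K$, with player 1 maximizing. We call a strategy \emph{optimal} if it is optimal in this zero-sum game. Any pair of optimal strategies is an equilibrium.

\begin{proof}[Proof of Theorem \ref{t:eq}]
Efforts above $M=1+1/\beta$ are strictly dominated by zero. For $\varepsilon>0$, $K$ is continuous on $[\varepsilon,M]^2$. Games with continuous payoffs on compact intervals have mixed equilibria \cite{gl}, so the restricted game has a saddle point $(X_\varepsilon,Y_\varepsilon)$ with value $w_\varepsilon$. Along some sequence $\varepsilon\to0$, the strategies converge in distribution to $X$ and $Y$, and the values converge to some $w$.

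For $x\in(0,M]$, the function $K(x,\cdot)$ is continuous on $[0,M]$, so $K(x,Y)\le w$. Since $z_q$ is nondecreasing, $K(0,Y)\le\lim_{x\downarrow0}K(x,Y)\le w$. In the same way, $K(X,y)\ge w$ for all $y$. Hence $(X,Y)$ is a saddle point.

Now let $(X,Y)$ be any saddle point. For $t>0$ we have $K(tX,Y)\le K(X,Y/t)$. The terms in $z_q$ cancel, leaving
\[
(t-1)\big(\E X-\beta\,\E Y/t\big)\ge0.
\]
Letting $t\to1$ from both sides gives $\E X=\beta\,\E Y$. This holds for every pair of optimal strategies, so the common value $\lambda$ is the same in all equilibria. It also gives $\E z_q(X/Y)=K(X,Y)=w$.

The players cannot both have an atom at zero. If they did, one of them would win with probability less than one at $(0,0)$ and would prefer a small positive effort to zero. In particular, $\lambda>0$.

Finally, for $\lambda>0$, the profile $(\lambda,\lambda/\beta)$ is an equilibrium if and only if
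\begin{equation}\label{e:pure}
\lambda(1-\beta/\theta)\le z_q(\theta)-z_q(\beta)\le\lambda(\theta/\beta-1)\quad\text{for all }\theta\in(0,\infty).
\end{equation}
Both bounds vanish at $\theta=\beta$ and have slope $\lambda/\beta$ there. So \eqref{e:pure} implies that $z_q'(\beta)$ exists and equals $\lambda/\beta$.
\end{proof}

We record four consequences.
\begin{itemize}
\item[(F1)] Equilibrium payoffs are $w-\lambda$ and $(1-w-\lambda)/\beta$, so $\lambda\le\min\{w,1-w\}$. A player with an atom at zero earns zero, because her rival has no such atom.
\item[(F2)] Exchanging the players gives $\lambda(q,\beta)=\lambda(1-q,1/\beta)$ and $w(q,\beta)=1-w(1-q,1/\beta)$. In particular, $w(1/2,1)=1/2$.
\item[(F3)] Since $|K_q-K_{q'}|\le|q-q'|$, the value $w$ is continuous in $q$. By the limit argument above, if $q_n\to q$, then limits in distribution of optimal strategies under $q_n$ are optimal under $q$. Hence $\lambda$ is continuous in $q$, and the set of rules with a pure-strategy equilibrium is closed.
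\item[(F4)] Under Assumption \ref{a:t}, $w$ is strictly increasing in $q$. Indeed, let $X$ be optimal under $q$ and $Y'$ under $q'>q$. Then
\[
w(q')\ge K_{q'}(X,Y')\ge w(q)+(q'-q)\E p_0(X/Y')>w(q).
\]
So if player 2 earns zero under $q$, then $\lambda(q')\le1-w(q')<1-w(q)=\lambda(q)$ for all $q'>q$.
\end{itemize}

A \emph{supporting line} of a function at $\theta$ is an affine function that lies weakly above it on $[0,\infty)$ and agrees with it at $\theta$. An S-shaped $z_q$ has the following properties.
\begin{itemize}
\item[(S1)] The ratio $z_q(\theta)/\theta$ is nondecreasing on $(0,\theta_q]$, and it is strictly smaller on $(0,\theta_q)$ than at $\theta_q$.
\item[(S2)] There is a supporting line at every positive $\theta\ge\theta_q$. If $\theta_q>0$, there is one at $\theta_q$ that passes through the origin.
\end{itemize}
Both are immediate if $z_q$ is concave. Otherwise, the ratio is nondecreasing on the convex part and quasiconcave on the concave part, and $\theta_q$ lies in the concave part. This gives (S1). Replacing $z_q$ on $[0,\theta_q]$ by its chord yields a concave majorant, which gives (S2).

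\begin{lemma}\label{l:pure}
If $z_q$ has a supporting line at $\beta$ and $z_{1-q}$ has one at $1/\beta$, then there is a pure-strategy equilibrium under $q$.
\end{lemma}

\begin{proof}
Write the two slopes as $\lambda/\beta$ and $\mu\beta$. Since $z_q(\theta)=1-z_{1-q}(1/\theta)$,
\[
\mu(1-\beta/\theta)\le z_q(\theta)-z_q(\beta)\le\lambda(\theta/\beta-1).
\]
The two bounds touch at $\beta$, so their slopes agree there and $\mu=\lambda$. This number is positive because $z_q$ is nondecreasing and not constant. Thus \eqref{e:pure} holds.
\end{proof}

The next lemma is the rescaling device of \cite{ad}. It also holds with the players exchanged.

\begin{lemma}\label{l:scale}
Let $(X,Y)$ be an equilibrium at $(q,\beta)$ in which player 1 earns zero, and let $\pi=\Pr(X>0)$. Then $Y>0$ almost surely. For $0<\gamma\le\beta/\pi$, let $X_\gamma$ be positive with probability $\pi\gamma/\beta$ and have the same distribution as $X$ conditional on being positive. Then $(X_\gamma,Y)$ is an equilibrium at $(q,\gamma)$, and
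\[
w(q,\gamma)=\lambda(q,\gamma)=\frac{\gamma}{\beta}\,\lambda(q,\beta).
\]
\end{lemma}

\begin{proof}
If $Y$ had an atom at zero, a small effort would give player 1 a positive payoff. Against $Y$, effort zero and almost every realization of $X$ earn zero, so $X_\gamma$ is a best reply and earns zero. Player 2's payoff from $y>0$ against $X$ is
\[
\frac1\beta-\frac\pi\beta\,\E[z_q(X/y)\mid X>0]-y.
\]
Replacing $(\pi,\beta)$ by $(\pi\gamma/\beta,\gamma)$ changes this only by a constant. Effort zero does no better than the limit as $y\downarrow0$. So $Y$ remains a best reply.
\end{proof}

\begin{lemma}\label{l:class}
Fix $q$ such that $z_q$ and $z_{1-q}$ are S-shaped, and put $a=\theta_q$ and $b=\theta_{1-q}$. There is $\beta_q^*\ge0$ with the following properties.
\begin{itemize}
\item[(i)] For $\beta<\beta_q^*$, player 1 earns zero, $\lambda(q,\beta)/\beta$ does not depend on $\beta$, and $\Pr(X>0)\le\beta/\beta_q^*$ in every equilibrium.
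\item[(ii)] For $\beta\ge\beta_q^*$, either player 2 earns zero, or $a\le\beta\le1/b$ and there is a pure-strategy equilibrium.
\end{itemize}
If $ab\le1$, then $\beta_q^*=a$. If $ab>1$, then $\beta_q^*$ is the unique ratio at which $w=1/2$, and at that ratio there is an equilibrium with no atom at zero in which both players earn zero. In particular, $\beta_0^*=\beta^*$.
\end{lemma}

\begin{proof}
\emph{Case $ab\le1$.} For $a\le\beta\le1/b$, property (S2) and Lemma \ref{l:pure} give a pure-strategy equilibrium. Suppose $a>0$ and let $m=z_q(a)/a$. At $\beta=a$, that equilibrium is $(am,m)$, and player 1 earns zero.

For $\beta<a$, Lemma \ref{l:scale} shows that player 1 earns zero, that $\lambda=\beta m$, and that effort $m$ remains optimal for player 2. By (S1), efforts in $(0,am)$ earn a negative payoff against $m$. So every optimal $X$ satisfies $\beta m=\E X\ge am\Pr(X>0)$, which proves (i). Exchanging the players shows that player 2 earns zero when $\beta>1/b$, which completes (ii).

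\emph{Case $ab>1$.} We first show that both players earn zero in any equilibrium with no atom at zero. Let $\underline x$ and $\underline y$ be the minima of the supports, and suppose $0<x<a\underline y$. By (S1),
\[
\frac{z_q(x/y)}{x}\le\frac{z_q(a\underline y/y)}{a\underline y}\quad\text{for all }y\ge\underline y.
\]
The inequality is strict at $y=\underline y$, and by continuity it is strict nearby. Therefore $\Pi_1(x,Y)/x<\Pi_1(a\underline y,Y)/(a\underline y)$. A best reply has a nonnegative payoff, so $x$ is not a best reply.

It follows that $\underline x\ge a\underline y$, and likewise $\underline y\ge b\underline x$. Since $ab>1$, we get $\underline x=\underline y=0$. Each player thus has arbitrarily small best replies against a rival with no atom at zero, so each earns zero.

Now start from any equilibrium at any ratio. If one player has an atom at zero, (F1) and Lemma \ref{l:scale} let us remove it by changing the ratio. Hence there is a ratio $\beta_q^*$ with an equilibrium that has no atom at zero, and there $w=\lambda=1/2$. Applying Lemma \ref{l:scale} to each player in turn gives
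\[
\lambda=w=\frac{\beta}{2\beta_q^*}\quad\text{for }\beta\le\beta_q^*,\qquad
\lambda=1-w=\frac{\beta_q^*}{2\beta}\quad\text{for }\beta\ge\beta_q^*.
\]
This proves uniqueness of $\beta_q^*$, part (ii), and the first two claims in (i).

For $\beta<\beta_q^*$, player 2 earns a positive payoff. So every equilibrium has an atom at zero, and the atom belongs to player 1. Removing it gives an equilibrium with no atom at zero at the ratio $\beta/\Pr(X>0)$. By uniqueness, this ratio equals $\beta_q^*$.
\end{proof}

The next lemma is the key comparison. It assumes nothing about the equilibrium under the higher rule.

\begin{lemma}\label{l:comp}
Let Assumption \ref{a:t} hold and let $\beta\ge1$. Suppose $z_0$ and $z_1$ have supporting lines at every $\theta\ge\beta$. If player 1 has a pure optimal strategy under $q$, then $\lambda(q')\le\lambda(q)$ for all $q'>q$.
\end{lemma}

\begin{proof}
Every $z_t$ has a supporting line at every $\theta\ge\beta$, since it is an average of $z_0$ and $z_1$. If $\beta=1$, Lemma \ref{l:pure} gives $\lambda(t)=z_t'(1)$ for all $t$. This is constant in $t$ because $p_0=z_1-z_0$ is maximized at 1.

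Let $\beta>1$ and $\lambda=\lambda(q)$, so that effort $\lambda$ is optimal for player 1 under $q$. For $\theta\in(0,\infty]$, define
\[
\varphi_t(\theta)=K_t(\lambda,\lambda/\theta)=z_t(\theta)-\lambda(1-\beta/\theta).
\]
An optimal strategy of player 2 under $q$ has mean $\lambda/\beta$ and is concentrated on best replies to $\lambda$. So $\varphi_q$ has a minimizer $\tau\in[\beta,\infty]$.

\emph{Step 1: $\varphi_{q'}$ has a minimizer $\rho\in[\tau,\infty]$.} By continuity on $[\tau,\infty]$, it suffices to show that $\varphi_{q'}(\theta)\ge\varphi_{q'}(\tau)$ for $0<\theta<\tau$. If $\theta\ge1/\tau$, this follows from $\varphi_{q'}=\varphi_q+(q'-q)p_0$ and $p_0(\theta)\ge p_0(\tau)$.

It remains to consider $\tau<\infty$ and $\theta=1/\sigma$ with $\sigma>\tau$. Put $g(\sigma)=z_{1-q'}(\sigma)-\lambda\beta\sigma$, so that
\[
\varphi_{q'}(1/\sigma)=1-\lambda-g(\sigma).
\]
The case $\theta=1/\tau$ gives $g(\tau)\le g(1/\tau)$. The function $g$ has a supporting line at $\tau$, and since $1/\tau<\tau$, its slope is nonpositive. Hence $g(\sigma)\le g(\tau)\le g(1/\tau)$ for $\sigma>\tau$, as required.

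\emph{Step 2: comparing efforts.} Suppose first that $\rho=\beta$. Then the left inequality in \eqref{e:pure} holds for $z_{q'}$. It forces the supporting line at $\beta$ to have slope $\lambda/\beta$, which gives the right inequality. So $\lambda(q')=\lambda$.

Suppose next that $\rho>\beta$. Let $X'$ be optimal under $q'$ and let $\lambda'=\E X'=\lambda(q')$. Effort $\lambda$ guarantees player 1 the amount $\varphi_{q'}(\rho)$ in the zero-sum game, so
\[
z_{q'}(\rho)-\lambda(1-\beta/\rho)\le w(q')\le K_{q'}(X',\lambda'/\rho)\le z_{q'}(\rho)-\lambda'(1-\beta/\rho).
\]
For finite $\rho$, the last inequality uses the supporting line at $\rho$ and $\E[\rho X'/\lambda']=\rho$. For $\rho=\infty$, it uses $z_{q'}\le1$. Since $1-\beta/\rho>0$, we conclude that $\lambda'\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Let $\beta\ge\beta^*$ and apply Lemma \ref{l:class} with $q=0$. If player 2 earns zero, $q=0$ is optimal by (F4). Otherwise there is a pure-strategy equilibrium, with $\theta_0\le\beta$ and $\theta_1\le1/\beta\le\beta$. Then $q=0$ is optimal by (S2) and Lemma \ref{l:comp}.

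Now let $\beta<\beta^*$ and fix $\gamma\in(\beta,\beta^*)$. We compare the effect of a small $q$ on the value at the two ratios, in the manner of Mills \cite{mills}. Take $q_n\downarrow0$. Let $X_n$ be optimal for player 1 at $(q_n,\beta)$, and let $Y_n$ be optimal for player 2 at $(q_n,\gamma)$. Along a subsequence they converge in distribution to some $X$ and $Y$. By (F3), $X$ is optimal at $(0,\beta)$ and $Y$ is optimal at $(0,\gamma)$.

Player 1 earns zero at $(0,\gamma)$, so Lemma \ref{l:scale} shows that $Y>0$ almost surely and that $Y$ is also optimal at $(0,\beta)$. Thus $(X,Y)$ is an equilibrium at $(0,\beta)$. By Lemma \ref{l:class}(i), $\Pr(X>0)\le\beta/\beta^*<\beta/\gamma$. So the strategy $X_\gamma$ of Lemma \ref{l:scale} is well defined and optimal at $(0,\gamma)$.

Let $T=\E p_0(X/Y)$, which is positive by Assumption \ref{a:t}. The maps $x\mapsto\E p_0(x/Y)$ and $y\mapsto\E[p_0(X_\gamma/y)\mathbf 1\{X_\gamma>0\}]$ are bounded and continuous on $[0,\infty)$, and $p_0(0)=0$. Therefore
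\begin{align*}
w(q_n,\beta)&\le K_{q_n,\beta}(X_n,Y)\le w(0,\beta)+q_n\big(T+o(1)\big),\\
w(q_n,\gamma)&\ge K_{q_n,\gamma}(X_\gamma,Y_n)\ge w(0,\gamma)+q_n\big(\gamma T/\beta+o(1)\big).
\end{align*}
At $(q_n,\gamma)$, player 2 can use a strategy that is optimal at $(q_n,\beta)$. This gives
\[
w(q_n,\gamma)-w(q_n,\beta)\le(\gamma/\beta-1)\,\lambda(q_n,\beta).
\]
By Lemma \ref{l:class}(i), $w(0,\gamma)-w(0,\beta)=(\gamma/\beta-1)\lambda(0,\beta)$. Combining these four relations,
\[
\lambda(q_n,\beta)\ge\lambda(0,\beta)+q_n\big(T+o(1)\big).
\]
So $q=0$ is not optimal. Neither is $q=1$, because (F2) and Lemma \ref{l:class}(i) give $\lambda(1,\beta)=\lambda(0,1/\beta)=\beta^{-2}\lambda(0,\beta)$. An optimal rule exists because $\lambda$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
By (S1) and (S2), for $j\in\{0,1\}$ we have $\theta_j\le1$ if and only if $z_j(\theta)\le\theta z_j(1)$ for all $\theta\ge1$.

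Suppose \eqref{e:cond} fails, so that $\theta_0>1$. If $\theta_0\theta_1\le1$, then $\beta^*=\theta_0>1$. If $\theta_0\theta_1>1$, then $w(0,1)<w(1/2,1)=1/2$ by (F2) and (F4), and the formulas in the proof of Lemma \ref{l:class} again give $\beta^*>1$. By part (a), $R$ fails to be nonincreasing when $1\le\beta<\beta^*$.

Suppose \eqref{e:cond} holds. For every $q$ and every $\theta\ge1$,
\begin{equation}\label{e:ray}
z_q(\theta)\le\theta p(1)+qp_0(1)\le\theta z_q(1).
\end{equation}
Hence $\theta_0,\theta_1\le1$, and every $z_q$ has a supporting line at every $\theta\ge1$. By Lemma \ref{l:comp}, it suffices to find, for each $q$ and each $\beta\ge1$, an equilibrium in which player 1 does not randomize. We use the construction of \cite[Section 4]{kl}.

Let $g=z_{1-q}$ and let $\hat g$ be its least concave majorant on $[0,\infty)$. The two functions agree at 0 and at 1, and $\hat g$ is affine on each component of $\{g<\hat g\}$. So a supporting line $\ell$ of $\hat g$ at $1/\beta$ touches $g$ at points
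\[
0\le\sigma_1\le1/\beta\le\sigma_2\le1,
\]
which may coincide. Its slope $s$ is positive. Otherwise $\ell$ would be a constant at least 1, giving $g(1)=1$ and $z_q(1)=0$, and \eqref{e:ray} would contradict $z_q(\infty)=1$.

Let player 1 choose $x=s/\beta$. Let player 2 choose $Y=Sx$, where $S$ takes values in $\{\sigma_1,\sigma_2\}$ and has mean $1/\beta$. Player 2's payoff from effort $\sigma x$ is $(g(\sigma)-s\sigma)/\beta$, so $Y$ is a best reply.

If $\sigma_j>0$, then $z_q$ has a supporting line at $1/\sigma_j\ge1$. Its slope is $s\sigma_j^2$, because $z_q(\theta)\ge1-\ell(1/\theta)$ with equality at $1/\sigma_j$. So if player 1 deviates to $tx$ with $t\ge0$, her winning probability against $\sigma_jx$ changes by at most $s\sigma_j(t-1)$. This bound also holds if $\sigma_j=0$. Its expectation is $x(t-1)$, which is exactly the change in her cost. Thus $x$ is a best reply.
\end{proof}

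\begin{proof}[Proof of Theorem \ref{t:main}(c)]
By part (a), we may assume $\beta<\beta^*$. Let $Y_0$ be optimal for player 2 under the rule 0, and let $A=\E Y_0=\lambda(0)/\beta$. Player 1 earns zero under that rule, so $Y_0>0$ almost surely and
\[
\E p(x/Y_0)\le x\quad\text{for all }x\ge0.
\]
Let $(X,Y)$ be an equilibrium under $q$, independent of $Y_0$, and let $\lambda=\lambda(q)=\E X=\beta\,\E Y$. We have $q(1-p(1/\theta))\le z_q(\theta)\le(1-q)p(\theta)+q$. Letting player 2 deviate to $Y_0$, and then player 1 to $Y_0/\beta$, gives
\begin{align*}
w(q)&\le K_q(X,Y_0)\le(1-q)\lambda+q-\lambda+\beta A,\\
w(q)&\ge K_q(Y_0/\beta,Y)\ge q(1-\lambda)-A/\beta+\lambda.
\end{align*}
Subtracting yields $\lambda\le(\beta+1/\beta)A=(1+\beta^{-2})\lambda(0)$.

For sharpness, let $\kappa=(\beta+1/\beta)/2\in[1,\beta]$ and $p(\theta)=\max\{0,1-\kappa/\theta\}$. Then $z_1(\theta)=\min\{\kappa\theta,1\}$ and $p_0(\theta)=\min\{\kappa\theta,1,\kappa/\theta\}$, so both assumptions hold. Here $\theta_0=2\kappa$ and $\theta_1=0$, so $\beta^*=2\kappa>\beta$. The proof of Lemma \ref{l:class} gives $\lambda(0)=\beta p(\theta_0)/\theta_0=\beta/(4\kappa)$.

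For $q=1/(1+\beta^2)$,
\[
z_q(\theta)=
\begin{cases}
\theta/(2\beta),&\theta\le1/\kappa,\\
q,&1/\kappa\le\theta\le\kappa,\\
1-\beta/(2\theta),&\theta\ge\kappa.
\end{cases}
\]
Thus $1-\beta/(2\theta)\le z_q(\theta)\le\theta/(2\beta)$ everywhere, and $z_q(\beta)=1/2$. This is \eqref{e:pure} with $\lambda=1/2$. Hence $R(q)/R(0)=2\kappa/\beta=1+\beta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:peak}]
Let $\mathcal P$ be the set of rules with a pure-strategy equilibrium, and let $\mathcal Z$ be the set of rules under which player 2 earns zero. Both are closed by (F3). Since $K$ is nondecreasing in $\beta$, we have $w(1/2,\beta)\ge w(1/2,1)=1/2$. So $q^*$ exists and is at most $1/2$.

Note that $p_0'(\beta)\le0<p_0(\beta)$, so $\beta z_t'(\beta)-z_t(\beta)$ is strictly decreasing in $t$. We use the following observation.
\begin{itemize}
\item[($*$)] If $s<1$ and $\beta z_s'(\beta)\le z_s(\beta)<1/2$, then $t\in\mathcal P$ for all $t$ slightly above $s$.
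\end{itemize}
Indeed, such $t$ satisfy $\beta z_t'(\beta)<z_t(\beta)$ and $\beta z_t'(\beta)<1-z_t(\beta)$. The first inequality says that $z_t(\theta)/\theta$ has a negative derivative at $\beta$. The second says the same of $z_{1-t}(\theta)/\theta$ at $1/\beta$. By (S1), $\beta\ge\theta_t$ and $1/\beta\ge\theta_{1-t}$, so (S2) and Lemma \ref{l:pure} apply.

(a) For $q<q^*$, we have $q\notin\mathcal P$ and $\lambda\le w<1/2$, so $q\notin\mathcal Z$. Case (i) of Lemma \ref{l:class} therefore applies, and $\lambda(q)=w(q)$. By (F3) and (F4), $\lambda$ is strictly increasing on $[0,q^*]$.

Next we show that every $q\ge q^*$ lies in $\mathcal P\cup\mathcal Z$. If $w(q)\ge1/2$, this follows from Lemma \ref{l:class}, since in case (i) we have $\lambda=w\ge1-w\ge\lambda$. If $w(q)<1/2$, then $w(q^*)<1/2$ and so $q^*\in\mathcal P$. Let $s=\max(\mathcal P\cap[q^*,q])$. Then
\[
\beta z_s'(\beta)=\lambda(s)\le w(s)=z_s(\beta)<1/2,
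\]
and ($*$) forces $s=q$.

Finally, let $q^*\le q<q'$. If $q\in\mathcal Z$, then $\lambda(q')<\lambda(q)$ by (F4). If $q\in\mathcal P$, let $s=\max(\mathcal P\cap[q,q'])$. Then $\lambda(s)-\lambda(q)=(s-q)\beta p_0'(\beta)\le0$, which settles the case $s=q'$. If $s<q'$, then $(s,q']\subset\mathcal Z$. So $s\in\mathcal Z$ by closedness, and $\lambda(q')<\lambda(s)\le\lambda(q)$.

(b) Since $z_{1/2}(\beta)\ge1/2$, the hypotheses give $\hat q\in[0,1/2)$. By the definition of $\hat q$, we have $\beta z_{\hat q}'(\beta)=z_{\hat q}(\beta)<1/2$. So $\hat q\in\mathcal P$ by ($*$) and closedness, and $w(\hat q)<1/2$. For $q<\hat q$, we have $w(q)<1/2$, and a pure-strategy equilibrium would have $\lambda=\beta z_q'(\beta)>z_q(\beta)=w$, contrary to (F1). Hence $q^*=\hat q$.
\end{proof}

For the two applications, let $h_q(s)=e^sz_q'(e^s)$. If $h_q$ is positive and log-concave, then so is $e^{-s}h_q(s)$. Hence $z_q'$ is single-peaked, and since $z_q$ is bounded, $z_q$ is S-shaped. Because $h_1(s)=h_0(-s)$, log-concavity of $h_0$ implies Assumption \ref{a:s}. Write $L(u)=1/(1+e^{-u})$, and note that $L$ and $1-L$ are log-concave.

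\begin{proof}[Proof of Lemma \ref{l:vy}]
Here $h_0(s)=rkL(rs)^k(1-L(rs))$, which is log-concave. With $u=\theta^r/(1+\theta^r)$, we have $p_0=1-u^k-(1-u)^k$, which is positive and decreasing for $u\in[1/2,1)$. So both assumptions hold.

The elasticity of $p$ is $rk/(1+\theta^r)$, so $\theta_0^r=\max\{0,rk-1\}$. Thus \eqref{e:cond}, which is equivalent to $\theta_0\le1$, holds exactly when $rk\le2$.

For the last claim, it suffices to show that $\theta_0\theta_1\le1$ when $r\le1/\ln2$. This is clear if $\theta_0=0$. Otherwise,
\[
p(\theta_0)=\Big(1-\frac1{rk}\Big)^k<e^{-1/r}\le\frac12.
\]
Since $\theta_0p'(\theta_0)=p(\theta_0)$, the elasticity of $z_1$ at $1/\theta_0$ is $p(\theta_0)/(1-p(\theta_0))<1$. So $\theta_1\le1/\theta_0$ by (S1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:jia}]
Let $d=\ln k$. Then
\[
h_q(s)=r\big[(1-q)L'(rs-d)+qL'(rs+d)\big],\qquad
p_0(\theta)=\frac{k^2-1}{k^2+1+k(\theta^r+\theta^{-r})}.
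\]
Since $L'=L(1-L)$ is log-concave, both assumptions hold. The elasticities of $z_0$ and $z_1$ are $rk/(\theta^r+k)$ and $r/(1+k\theta^r)$. Hence $\theta_0^r=k\max\{0,r-1\}$ and $\theta_1^r=\max\{0,r-1\}/k$. So \eqref{e:cond} holds exactly when $r\le1+1/k$, and $\beta^*=\theta_0$ when $r\le2$.

When $r>2$, we have $\theta_0\theta_1>1$. Take the equilibrium $(X,Y)$ at $(0,\beta^*)$ from Lemma \ref{l:class}. It has no atom at zero, both players earn zero, and $\E X=\beta^*\E Y=1/2$. Player 1 can win with probability $1/2$ by using an independent copy of $k^{1/r}Y$, so $k^{1/r}\ge\beta^*$. Player 2 can do so with an independent copy of $k^{-1/r}X$, so $\beta^*\ge k^{1/r}$. Thus $\beta^*=k^{1/r}$.

It remains to show that $h_q$ is log-concave for $0<q<1$ when $k\le2+\sqrt3$, that is, when $\cosh d\le2$. Put $C_\pm=\cosh((rs\pm d)/2)$, and let $\alpha\in(0,1)$ be the share of $h_q(s)$ that comes from the term in $L'(rs+d)$. Using $(\ln L')'(u)=-\tanh(u/2)$,
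\[
\frac{(\ln h_q)''}{r^2}=\frac{\alpha(1-\alpha)}{2C_+^2C_-^2}
\left[2\sinh^2d-\frac{C_+^2}{\alpha}-\frac{C_-^2}{1-\alpha}\right].
\]
By the Cauchy--Schwarz inequality, the two subtracted terms sum to at least $(C_++C_-)^2\ge4\cosh^2(d/2)$. So the bracket is at most $2(\cosh d+1)(\cosh d-2)\le0$.
\end{proof}

\section{Proofs for Section 4 (Difference-form contest success functions)}

\begin{proof}[Proof of Theorem \ref{t:diff}]
Put $\theta=x_1-x_2$ and $\tilde\theta=\tilde x_1-\tilde x_2$. Since $z_t'>0=c'(0)$ for every rule $t$, equilibrium efforts are positive and satisfy
\[
c'(x_i)=V_iz_q'(\theta),\qquad c'(\tilde x_i)=V_iz_{\tilde q}'(\tilde\theta).
\]
As $c'$ is strictly increasing, $\theta,\tilde\theta\ge0$, and the differences $\tilde x_1-x_1$ and $\tilde x_2-x_2$ have the same sign. Suppose both are positive.

If $\tilde\theta=\theta$, the first-order conditions give $p_0'(\theta)>0$. This is impossible, since $p_0$ is even and nonincreasing on $[0,\infty)$.

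Otherwise, let $u<v$ be the two numbers $\theta$ and $\tilde\theta$ in increasing order, and let $\delta=v-u$. Choose $i=1$ if $\tilde\theta>\theta$, and $i=2$ if $\tilde\theta<\theta$. In both cases, with $j$ the other player,
\[
\tilde x_i-\delta-x_i=\tilde x_j-x_j>0.
\]
Under $q$, player $i$ can move the gap to $\tilde\theta$ by adding $\delta$ to her effort. Under $\tilde q$, she can move it to $\theta$ by subtracting $\delta$. Neither deviation is profitable and $c$ is strictly convex, so
\[
V_i\big[z_q(v)-z_q(u)\big]\le c(x_i+\delta)-c(x_i)<c(\tilde x_i)-c(\tilde x_i-\delta)\le V_i\big[z_{\tilde q}(v)-z_{\tilde q}(u)\big].
\]
Hence $(\tilde q-q)(p_0(v)-p_0(u))>0$. This contradicts Assumption \ref{a:d}, because $0\le u<v$.

Therefore $\tilde x_i\le x_i$ for both players. If either inequality is an equality, both are, and the first-order conditions give $p_0'(\theta)=0$. If $V_1=V_2$, then $\theta=\tilde\theta=0$ and $p_0'(0)=0$, so the efforts coincide.
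\end{proof}

\end{document}
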